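\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reflect}{\textnormal{\textsc{Reflect}}}
\DeclareMathOperator{\dgn}{dgn}
\DeclareMathOperator{\occ}{occ}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}

\title{Learning-Augmented Smooth Integer Programs with\\ Sharp Error-Footprint Guarantees}
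\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximization of a degree-$d$ Boolean polynomial given a predicted assignment that errs on $\varepsilon$ coordinates.
He, Xue, Li and Zhou (2026) achieve additive loss $2\Phi_\varepsilon$ in polynomial time, where the \emph{error footprint} $\Phi_\varepsilon$ is the total sensitivity of the $\varepsilon$ most sensitive coordinates.
We strengthen this theorem in two ways and prove matching lower bounds.
First, a single linear program achieves loss at most $(1-\frac1{ed})\Phi_\varepsilon$, and at most $\frac12\Phi_\varepsilon$ for quadratic objectives.
The bound in fact charges only the coordinates that are mispredicted, which can make it smaller by an unbounded factor.
Loss $(1-C/d)\Phi_\varepsilon$ is NP-hard to guarantee for an absolute constant $C$, so the best polynomial-time constant is $1-\Theta(1/d)$ unless $\mathrm{P}=\mathrm{NP}$.
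Second, for every $\eta\in(0,1]$, loss $\eta\Phi_\varepsilon$ is achievable in randomized time $(d/\eta)^{\varepsilon}$ times a polynomial.
Under Gap-ETH, time $(d/\eta)^{\Omega(\varepsilon)}$ is necessary for all small $\eta$.
For MAX-CUT and MAX-$k$-SAT, the earlier degeneracy bounds improve by factors of $4$ and $2^k$.
\end{abstract}

\section{Introduction}

A learned model can often propose a solution to a hard optimization problem that is right on most variables.
A learning-augmented algorithm has to repair such a proposal without being told where it is wrong.
We study this task for
\[
  \max\ p(\x)\qquad\text{subject to}\qquad \x\in\{0,1\}^n,
\]
where $p$ is a multilinear polynomial of degree at most $d$, with $d\ge2$.
This covers the smooth integer programs of \citet{AKK}, among them MAX-CUT and MAX-$k$-SAT.

\citet{He} analyze a prediction $\hx\in\{0,1\}^n$ through a recursive decomposition of $p$.
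Each coordinate $j$ receives a weight $F_j$ that records its effect on the components of the decomposition.
The error footprint $\Phi_\varepsilon$ is the sum of the $\varepsilon$ largest weights.
Their main theorem states that, if $\hx$ is at Hamming distance $\varepsilon$ from an optimal assignment, their algorithm \textsc{Leap} solves $n+1$ linear programs and finds $\z$ with
\begin{equation}\label{eq:leap}
  p(\z)\ge\OPT-2\Phi_\varepsilon .
\end{equation}
They also show that a loss of this order cannot be avoided in polynomial time.

Two gaps remain.
The bound charges the $\varepsilon$ heaviest coordinates even when all of them are predicted correctly.
Its constant also matters: for MAX-CUT on a regular graph, \eqref{eq:leap} promises less than simply returning $\hx$, whatever the decomposition (Example~\ref{ex:cut}).
We therefore ask:
\begin{enumerate}
  \item[Q1.] \emph{What fraction of the footprint must a polynomial-time algorithm lose, and can the loss be charged to the actual errors alone?}
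  \item[Q2.] \emph{How much time is needed to lose an arbitrarily small fraction of the footprint?}
\end{enumerate}

\subsection{Framework and Main Results}

Let $S^*$ be the set on which $\hx$ differs from an optimal assignment, and let $\varepsilon=|S^*|$.
Write $F(S)=\sum_{j\in S}F_j$, so that $F(S^*)\le\Phi_\varepsilon$, and put
\[
  \gamma_d=\frac{(d-1)^{d-1}+d-1}{d^d}.
\]
Then $\gamma_2=1/2$, $\gamma_3=2/9$, and $\gamma_d>1/(ed)$ for all $d$.

For Q1, we give an algorithm, \Reflect{}, with three steps.
\begin{enumerate}
  \item[(1)] \textbf{Split.} Write $p$ as an affine function plus nonnegative terms, each of which vanishes unless one designated coordinate departs from the prediction.
  \item[(2)] \textbf{Discount and relax.} Multiply those terms by $\gamma_d$ and solve one linear program.
  \item[(3)] \textbf{Round.} Compare each coordinate with a common threshold $\theta$ or, with probability $1/d$, with its reflection $1-\theta$. This step is then derandomized.
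\end{enumerate}

\begin{theorem}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:hard}]
\Reflect{} runs in deterministic polynomial time and finds $\z$ with
\[
  p(\z)\ \ge\ \OPT-(1-\gamma_d)F(S^*)\ \ge\ \OPT-\Bigl(1-\frac1{ed}\Bigr)\Phi_\varepsilon .
\]
For an absolute constant $C$ and every $d>C$, it is NP-hard to guarantee loss at most $(1-C/d)\Phi_\varepsilon$.
\end{theorem}

For Q2, we allow only a sparse random set of coordinates to change.
On this set, $p$ has a lower bound that a minimum cut maximizes exactly.

\begin{theorem}[Informal version of Theorems~\ref{thm:scheme} and~\ref{thm:eth}]
For every $\eta\in(0,1]$, a randomized algorithm using $O(d\,(d/\eta)^\varepsilon)$ minimum-cut computations finds $\z$ with
\[
  p(\z)\ge\OPT-\eta F(S^*).
\]
Under Gap-ETH, for all $d\ge2$ and all $\eta$ below an absolute constant, loss $\eta\Phi_\varepsilon$ requires time $(d/\eta)^{\Omega(\varepsilon)}$.
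\end{theorem}

\subsection{Our Contributions}
\begin{enumerate}
  \item \emph{A stronger footprint theorem.}
  Under the hypotheses of \eqref{eq:leap}, we replace $2\Phi_\varepsilon$ by $(1-\gamma_d)F(S^*)$, with no search over error budgets.
  \item \emph{An approximation scheme in the prediction error.}
  Any fraction $\eta$ of the footprint is attainable in time exponential only in $\varepsilon$.
  The base is independent of $n$, of the coefficients, and of how often a variable occurs.
  \item \emph{Matching lower bounds.}
  The saving $\gamma_d$ and the exponent of the scheme are optimal up to absolute constant factors.
  For $d=2$, the constant $1/2$ is exactly optimal for guarantees that, like ours, hold against every assignment (Proposition~\ref{prop:quad}).
\end{enumerate}

\subsection{Roadmap}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:approach} develops both algorithms.
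Section~\ref{sec:apps} treats MAX-CUT and MAX-$k$-SAT and states the lower bounds.
Section~\ref{sec:learn} transfers the improvement to learned oracles, and Section~\ref{sec:end} lists what remains open.
The lower bounds are proved in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{Smooth Integer Programs and Predictions.}
\citet{AKK} gave approximation schemes for dense smooth programs, and \citet{BEX} sped them up with predictions on a sample of the variables.
The closest work is \citet{He}, from which we take the model, the decomposition, and the weights $F_j$.
That paper also refines \eqref{eq:leap} by an instance-dependent factor obtained from LP duality; running both algorithms retains this refinement.
\citet{CDGLP} and \citet{GMM} study randomly corrupted advice, whereas the errors here are arbitrary.
\citet{AEPV} charge errors to the weights of mispredicted items in selection problems with linear objectives.

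\paragraph{Objectives with a Linear Part.}
Keeping a linear part intact while approximating a nonnegative remainder is an idea from submodular maximization \citep{SVW,Feldman}.
\citet{Qi} uses linear programming to keep half of a cut or directed cut function in this sense.
For $d=2$, our rounding factor $1/2$ can also be derived from the classical half-integrality of the standard linearization \citep{HHS}.
Lemma~\ref{lem:round} handles every degree, with a factor of order $1/d$.

\paragraph{Parameterized Local Search.}
Exact search of a Hamming ball is W[1]-hard in its radius for MAX-SAT and MAX-CUT, and becomes tractable under degree restrictions \citep{Szeider,GGKM}.
Our scheme uses random separation \citep{CCC}.
Combining a coloring with a supermodular lower bound appears in \citet{Anand}, who solve conjunction instances exactly, parameterized by the number of constraints whose status changes.
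Here that number is unrestricted, and we bound the expected weight of the terms on which separation fails.

\paragraph{Hardness of Approximation.}
Encoding independent set as in Appendix~\ref{app:eth} and applying the bounded-degree hardness of \citet{BK} would exclude only constants $1-O(\log^2d/d)$.
To remove the logarithms, we design a test for 2-to-1 games.
Its analysis follows the influence-decoding method of \citet{DMR} and uses a Gaussian bound of \citet{Mossel}.

\section{Approach}\label{sec:approach}

We first recall the footprint and illustrate the splitting step on quadratic objectives.
We then derive both algorithms from one normal form.

\subsection{Preliminaries}

A \emph{decomposition} of $p$ is a tree of polynomials $p_I$, indexed by tuples $I$ of variables.
Its root is $p_\emptyset=p$, its components satisfy $\deg p_I\le d-|I|$, and each nonconstant component is expanded as
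\[
  p_I(\x)=c_I+\sum_{j\in[n]}x_j\,p_{I,j}(\x).
\]
Let $\mathcal I$ be the set of nonempty tuples with nonconstant components; thus $1\le|I|\le d-1$ for $I\in\mathcal I$.
As in \citet{He}, define
\[
  F_j=\sum_{I\in\mathcal I}|p_{I,j}(\hx)|,
  \qquad
  \Phi_b=\max_{|S|\le b}F(S)\quad(b=0,\dots,n).
\]
Our algorithms accept any explicitly given decomposition with rational coefficients.

Write $x_I=\prod_{i\in I}x_i$ and $p=\sum_Ma_Mx_M$.
Each variable order $\sigma$ gives a \emph{$\sigma$-decomposition}: $p_I$ is the sum of $a_Mx_{M\setminus I}$ over the sets $M$ whose listing in the order $\sigma$ begins with $I$.

We write $\x^S$ for the assignment obtained from $\hx$ by flipping the coordinates in $S$, and set
\[
  u_j(\x)=(1-2\widehat x_j)(x_j-\widehat x_j).
\]
This affine function equals $|x_j-\widehat x_j|$ on $[0,1]^n$.

Finally, a multilinear polynomial is affine in each variable.
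Moving the coordinates of $\y\in[0,1]^n$ in turn to their better endpoint therefore gives a Boolean $\z$ with $p(\z)\ge p(\y)$.
We call this \emph{deterministic rounding}.

\subsection{A Quadratic Warm-Up}

For $d=2$ the components $p_{i,j}$ are constants, and
\[
  p(\x)=c_\emptyset+\sum_ix_i\,p_i(\hx)+\sum_{i,j}(1-2\widehat x_j)\,p_{i,j}\,u_j(\x)\,x_i .
\]
Rewrite each term $-w\,u_jx_i$ with $w>0$ as $-w\,u_j+w\,u_j(1-x_i)$.
This gives $p=\ell+N$, where $\ell$ is affine and $0\le N(\x^S)\le F(S)$.
A Boolean maximizer $\z$ of $\ell$ then satisfies
\begin{equation}\label{eq:one}
  p(\z)\ge\ell(\z)\ge\ell(\x^S)\ge p(\x^S)-F(S)\qquad\text{for every }S .
\end{equation}
So the constant $1$ needs no linear program.

To go below $1$, we must round a fractional point so that $\ell$ is preserved and a fixed share of $N$ survives.
Independent rounding fails on $x_ix_j$ when $y_i=y_j$ is small.
A common threshold fails on $x_i(1-x_j)$ when $y_i=y_j$.
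Using both a threshold and its reflection handles the two cases together.

\subsection{Discounted Relaxation and \Reflect{}}

\begin{lemma}[Normal form]\label{lem:normal}
In polynomial time one can write, on $\{0,1\}^n$,
\[
  p=\ell+N,\qquad N(\x)=\sum_t w_t\,u_{j_t}(\x)\,G_t(\x),
\]
where $\ell$ is affine, $w_t>0$, and $\sum_{t:\,j_t=j}w_t\le F_j$ for every $j$.
Each $G_t$ is $x_{I_t}$ or $1-x_{I_t}$ for a set $I_t\not\ni j_t$ with $1\le|I_t|\le d-1$.
In particular, $0\le N(\x^S)\le F(S)$ for every $S$.
\end{lemma}

\begin{proof}
Every nonconstant component satisfies
\[
  p_I(\x)-p_I(\hx)=\sum_j(x_j-\widehat x_j)\,p_{I,j}(\hx)+\sum_jx_j\bigl(p_{I,j}(\x)-p_{I,j}(\hx)\bigr).
\]
Constant children contribute nothing to the last sum.
Applying the identity repeatedly from the root gives
\[
  p(\x)=p(\hx)+\sum_j(x_j-\widehat x_j)\,p_j(\hx)
  +\sum_{I\in\mathcal I}\sum_j(1-2\widehat x_j)\,p_{I,j}(\hx)\,u_j(\x)\,x_I .
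\]
For fixed $j$, the absolute values of the coefficients in the double sum add up to $F_j$.

On the cube we may regard $I$ as a set.
If $j\in I$, the identity $u_jx_j=(1-\widehat x_j)u_j$ either removes the term or deletes $j$ from $I$; a term whose set becomes empty is affine.
Replace each remaining negative term $-w\,u_jx_I$ by $-w\,u_j+w\,u_j(1-x_I)$, and collect all affine terms in $\ell$.
\end{proof}

For $\y\in[0,1]^n$, define
\[
  U_t(\y)=
  \begin{cases}
    \min\bigl\{u_{j_t}(\y),\ \min_{i\in I_t}y_i\bigr\} & \text{if }G_t=x_{I_t},\\[3pt]
    \min\bigl\{u_{j_t}(\y),\ \sum_{i\in I_t}(1-y_i)\bigr\} & \text{if }G_t=1-x_{I_t}.
  \end{cases}
\]
Each $U_t$ equals $u_{j_t}G_t$ at Boolean points.
It is also a minimum of affine functions, so
\begin{equation}\label{eq:lp}
  \max_{\y\in[0,1]^n}\ \ell(\y)+\gamma_d\sum_tw_tU_t(\y)
\end{equation}
is a linear program with one auxiliary variable per term.
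Put $\rho=1/d$, and note that $\gamma_d=\rho(1-\rho)^{d-1}+(1-\rho)\rho^{d-1}$.

\paragraph{Algorithm \Reflect{}.}
\begin{enumerate}
  \item Compute the normal form and an optimal solution $\y$ of \eqref{eq:lp}.
  \item For $\theta\in[0,1]$, let $y_i^\theta=(1-\rho)\one[\theta<y_i]+\rho\,\one[1-\theta<y_i]$.
  The points $y_i$ and $1-y_i$ divide $[0,1]$ into at most $2n+1$ open intervals, on each of which $\y^\theta$ is constant.
  Choose an interval that maximizes $p(\y^\theta)$.
  \item Return the deterministic rounding of this $\y^\theta$.
\end{enumerate}

\subsection{The Improved Footprint Guarantee}

The analysis uses a random assignment $\mathbf Z$.
Draw $\theta$ uniformly from $[0,1]$, and independently \emph{mark} each coordinate with probability $\rho$.
Let $\theta_i=1-\theta$ if $i$ is marked and $\theta_i=\theta$ otherwise.
Set $Z_i=\one[\theta_i<y_i]$.

\begin{lemma}[Reflected rounding]\label{lem:round}
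For every $\y\in[0,1]^n$, we have $\E\mathbf Z=\y$ and
\[
  \E\bigl[u_{j_t}(\mathbf Z)\,G_t(\mathbf Z)\bigr]\ge\gamma_d\,U_t(\y)\qquad\text{for every }t.
\]
\end{lemma}

\begin{proof}
Each $\theta_i$ is uniform, which gives the first claim.
Fix $t$, and write $j=j_t$, $I=I_t$, $k=|I|$ and $\mu=u_j(\y)$.
A specified member of $I\cup\{j\}$ differs in marking from all $k$ other members with probability
\[
  \pi_k=\rho(1-\rho)^k+(1-\rho)\rho^k\ge\pi_{d-1}=\gamma_d .
\]
All $k+1$ members have the same marking with probability
\[
  \rho^{k+1}+(1-\rho)^{k+1}=\pi_k+(1-2\rho)\bigl((1-\rho)^k-\rho^k\bigr)\ge\gamma_d .
\]

Let $\omega=\theta_j$ if $\widehat x_j=0$, and $\omega=1-\theta_j$ if $\widehat x_j=1$.
Conditional on the marks, $\omega$ is uniform.
Ignoring null events, $u_j(\mathbf Z)=1$ exactly when $\omega<\mu$.
Call $i\in I$ \emph{aligned} if $\theta_i=\omega$.
This means that $i$ and $j$ have the same marking when $\widehat x_j=0$, and different markings when $\widehat x_j=1$.
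An aligned $i$ has $Z_i=1$ exactly when $\omega<y_i$.
An unaligned $i$ has $Z_i=0$ exactly when $\omega<1-y_i$.

\emph{Case 1: $G_t=x_I$.}
By the two displays, all of $I$ is aligned with probability at least $\gamma_d$, for either value of $\widehat x_j$.
Conditional on this event, the term equals one with probability $\min\{\mu,\min_{i\in I}y_i\}=U_t(\y)$.

\emph{Case 2: $G_t=1-x_I$ and $\widehat x_j=0$.}
For $i\in I$, the event that $i$ is the only unaligned member of $I$ has probability $\pi_k$.
Conditional on it, the term equals one with probability at least $\min\{\mu,1-y_i\}$.
These events are disjoint, so the expectation is at least
$\gamma_d\sum_{i\in I}\min\{\mu,1-y_i\}\ge\gamma_dU_t(\y)$.

\emph{Case 3: $G_t=1-x_I$ and $\widehat x_j=1$.}
Choose $i\in I$ with the largest $1-y_i$.
If $i$ is unaligned, the term equals one with conditional probability at least $\min\{\mu,1-y_i\}\ge U_t(\y)/(d-1)$.
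This coordinate is unaligned with probability $\rho^2+(1-\rho)^2$, so it suffices to show that this number is at least $(d-1)\gamma_d$.
For $d=2$, both equal $1/2$.
For $d\ge3$, the identity $(d-1)\rho=1-\rho$ gives
\[
  (d-1)\gamma_d=(1-\rho)^2\bigl((1-\rho)^{d-2}+\rho^{d-2}\bigr)\le(1-\rho)^2 .\qedhere
\]
\end{proof}

\begin{theorem}[Improved footprint guarantee]\label{thm:main}
Let $p$ be multilinear of degree at most $d$, and fix any decomposition and any prediction $\hx$.
\Reflect{} runs in deterministic polynomial time, and its output satisfies
\[
  p(\z)\ge p(\x^S)-(1-\gamma_d)F(S)\qquad\text{for every }S\subseteq[n].
\]
In particular, $\OPT-p(\z)\le(1-\gamma_d)F(S^*)\le(1-\gamma_d)\Phi_\varepsilon$.
\end{theorem}

\begin{proof}
Conditional on $\theta$, the coordinates of $\mathbf Z$ are independent with mean vector $\y^\theta$.
Multilinearity gives $\E p(\mathbf Z)=\int_0^1p(\y^\theta)\,d\theta\le p(\z)$.
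By Lemma~\ref{lem:round} and the optimality of $\y$ in \eqref{eq:lp},
\[
  \E p(\mathbf Z)\ge\ell(\y)+\gamma_d\sum_tw_tU_t(\y)
  \ge\ell(\x^S)+\gamma_dN(\x^S)
  =p(\x^S)-(1-\gamma_d)N(\x^S).
\]
Lemma~\ref{lem:normal} bounds $N(\x^S)$ by $F(S)$.
\end{proof}

\subsection{An Approximation Scheme in the Prediction Error}

Fix $\eta\in(0,1]$.
A \emph{trial} draws a set $R\subseteq[n]$ containing each coordinate independently with probability $\eta/d$.
It then outputs $\x^T$ for a set $T\subseteq R$ that maximizes
\[
  g_R(T)=\ell(\x^T)+\sum_tw_t\,G_t(\x^R)\,\one\bigl[\{j_t\}\cup(I_t\cap R)\subseteq T\bigr].
\]
Up to a constant, $g_R$ is a sum of element weights and of nonnegative rewards for containing prescribed sets.
Maximizing it is a maximum-weight closure problem, which one minimum cut solves \citep{Picard}.

\begin{theorem}[Footprint approximation scheme]\label{thm:scheme}
In the setting of Theorem~\ref{thm:main}, let $\z$ be the best output of $\lceil2d(d/\eta)^b\rceil$ independent trials.
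For each fixed $S$ with $|S|\le b$, with probability at least $1-e^{-2}$,
\[
  p(\z)\ge p(\x^S)-\eta F(S).
\]
\end{theorem}

\begin{proof}
Let $T\subseteq R$.
If the indicator of term $t$ in $g_R(T)$ is one, then $u_{j_t}(\x^T)=1$ and $T\cap I_t=R\cap I_t$, so $G_t(\x^T)=G_t(\x^R)$.
Hence $g_R(T)\le p(\x^T)$, term by term.

The event $S\subseteq R$ has probability at least $(\eta/d)^b$; condition on it.
Term $t$ contributes to the nonnegative difference $p(\x^S)-g_R(S)$ only if $j_t\in S$ and $I_t$ meets $R\setminus S$.
It then contributes at most $w_t$.
The set $I_t$ meets $R\setminus S$ with probability at most $(d-1)\eta/d$, so
\[
  \E\bigl[p(\x^S)-g_R(S)\bigm|S\subseteq R\bigr]\le(1-1/d)\,\eta F(S).
\]
By Markov's inequality, the difference is at most $\eta F(S)$ with conditional probability at least $1/d$; if $F(S)=0$, it is zero.
On this event, the maximizer $T$ satisfies
\[
  p(\x^T)\ge g_R(T)\ge g_R(S)\ge p(\x^S)-\eta F(S).
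\]
Each trial thus succeeds with probability at least $(\eta/d)^b/d$, and the claim follows.
\end{proof}

A trial does not depend on $b$, which only determines when to stop.
For fixed $d$ and $\eta$, polynomial time suffices for $O(\log n)$ errors, a range in which searching the Hamming ball takes quasi-polynomial time.

\section{Applications}\label{sec:apps}

We specialize the guarantees to two problems and then turn to their optimality.

\subsection{MAX-CUT}

The objective is $p=\sum_{\{i,j\}\in E}(x_i+x_j-2x_ix_j)$.
In the $\sigma$-decomposition, $F_j$ is twice the number of earlier neighbors of $j$.
The degeneracy $\dgn(G)$ is the minimum over orders of the largest such number.
With a degeneracy order, Theorem~\ref{thm:main} gives
\[
  p(\z)\ge\OPT-\dgn(G)\,\varepsilon ,
\]
where \citet{He} have loss $4\dgn(G)\,\varepsilon$.

Alternatively, take $p_{i,j}=p_{j,i}=-1$ on every edge.
Then $F_j=\deg(j)$, and the loss is at most $\frac12\sum_{j\in S^*}\deg(j)$.

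\begin{example}\label{ex:cut}
Every quadratic decomposition has $p_{i,j}+p_{j,i}=-2$ on each edge.
On a $\Delta$-regular graph, the average of the weights $F_j$ is therefore at least $\Delta$, and $2\Phi_\varepsilon\ge2\Delta\varepsilon$.
The prediction itself loses at most $\Delta\varepsilon$, and \Reflect{} loses at most $\Delta\varepsilon/2$.

Now add a disjoint clique on $s\ge\varepsilon$ vertices, predicted correctly.
Every decomposition then has $2\Phi_\varepsilon\ge2(s-1)\varepsilon$, while our bound is still $\Delta\varepsilon/2$.
\end{example}

\subsection{MAX-$k$-SAT}

For a formula $\phi$, let $\occ_\sigma(j)$ be the number of clauses in which variable $j$ occurs but is not first in the order $\sigma$.
Let $\dgn(\phi)=\min_\sigma\max_j\occ_\sigma(j)$; an optimal order is found greedily.
\citet{He} obtain loss $2^k\dgn(\phi)\,\varepsilon$.
Splitting the clauses directly removes the factor $2^k$.

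\begin{proposition}
For MAX-$k$-SAT, loss at most $\dgn(\phi)\,\varepsilon$ is achievable in deterministic polynomial time.
Loss at most $\eta\dgn(\phi)\,\varepsilon$ is achieved with probability at least $1-e^{-2}$ after $\lceil2k(k/\eta)^\varepsilon\rceil$ trials.
\end{proposition}

\begin{proof}
List the variables of a clause as $i_1,\dots,i_k$ in an optimal order $\sigma$, and let $f_s$ indicate that its $s$-th literal is false.
Then
\[
  \prod_sf_s(\x)-\prod_sf_s(\hx)
  =\sum_{s=1}^k\bigl(f_s(\x)-f_s(\hx)\bigr)\prod_{r<s}f_r(\x)\prod_{r>s}f_r(\hx).
\]
The first summand is affine.
Each later summand is zero or has the form $\pm u_{i_s}G$, where $G$ is a $0/1$-valued function of at most $k-1$ other variables.
Sum over the clauses and rewrite the negative terms as in Lemma~\ref{lem:normal}.
This gives a normal form with such functions $G_t$, and with $\occ_\sigma(j)$ in place of $F_j$.
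Neither \eqref{eq:one} nor the proof of Theorem~\ref{thm:scheme} uses any further property of $G_t$.
\end{proof}

\subsection{Optimality of the Guarantees}

In the lower bounds, the footprint refers to the $\sigma$-decomposition for an order given with the input, and $\varepsilon$ is the distance to a nearest optimum.
The guarantees are invariant under positive scaling of $p$.
The hard objectives can therefore be taken to have coefficients in $[-1,1]$, which makes them smooth.

\begin{theorem}[The polynomial-time constant]\label{thm:hard}
There is an absolute constant $C$ such that the following holds for every fixed $d>C$.
Unless $\mathrm{P}=\mathrm{NP}$, no deterministic polynomial-time algorithm guarantees
\[
  p(\z)\ge\OPT-(1-C/d)\,\Phi_\varepsilon
\]
on objectives of degree at most $d$, even if it is told $\varepsilon$.
\end{theorem}

\begin{proposition}[The quadratic constant]\label{prop:quad}
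Let $0\le c<1/2$.
Unless $\mathrm{P}=\mathrm{NP}$, no deterministic polynomial-time algorithm guarantees $p(\z)\ge\max_S\,[\,p(\x^S)-cF(S)\,]$ on quadratic objectives.
\end{proposition}

We use randomized Gap-ETH \citep{Dinur,MR} in its bounded-occurrence form.
It asserts that there are constants $\delta,\xi>0$ and $B$ for which no randomized $O(2^{\delta m})$-time algorithm solves the following problem with probability $2/3$.
Given a 3-CNF formula with $m$ clauses and at most $B$ occurrences of each variable, distinguish the case that it is satisfiable from the case that every assignment violates at least $\xi m$ clauses.

\begin{theorem}[The running time of the scheme]\label{thm:eth}
Under Gap-ETH, there are constants $c,\eta_0>0$ such that the following holds for every fixed $d\ge2$ and $\eta\in(0,\eta_0]$.
No randomized algorithm, given $\varepsilon$, achieves loss at most $\eta\Phi_\varepsilon$ with probability $2/3$ on objectives of degree at most $d$ in time $(d/\eta)^{c\varepsilon}\,\mathrm{poly}(n)$.
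\end{theorem}

The proofs are in Appendix~\ref{app:lower}.
For Theorem~\ref{thm:hard}, we show that it is hard to satisfy many monotone DNF formulas with an assignment of small weight, when each formula has about $d/2$ terms of about $d/2$ variables.
A degree-$d$ gadget then rewards each satisfied formula at the cost of one unit of footprint.

\section{Learnability of Oracles}\label{sec:learn}

The improvement carries over to the oracle-selection theorem of \citet{He}.
Let instances $\pi$ be drawn from a fixed distribution.
Each has $n$ variables, degree at most $d$, values in $[0,H]$, and a fixed decomposition.
Let $\mathcal F$ be a class of predictors whose $n$ coordinate classes have VC dimensions summing to $d_{\mathcal F}\ge1$.

Write $\mathcal P^*$ for the expected optimum, and $\mathcal P(f)$ for the expected value of \Reflect{} with predictor $f$.
Let $\Psi_f(\pi)$ be the quantity $F(S^*)$ for the instance $\pi$ and the prediction $f(\pi)$.
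We make the usual measurability assumptions.

\begin{corollary}
There is an absolute constant $C'$ with the following property for all $\alpha>0$ and $\delta\in(0,1)$.
Suppose $\widehat f\in\mathcal F$ maximizes the average value of \Reflect{} on
$m\ge C'(H/\alpha)^2\bigl(d_{\mathcal F}\log(ed_{\mathcal F})+\log(2/\delta)\bigr)$
independent instances.
Then, with probability at least $1-\delta$,
\[
  \mathcal P(\widehat f)\ge\mathcal P^*-(1-\gamma_d)\inf_{f\in\mathcal F}\E_\pi\Psi_f(\pi)-2\alpha .
\]
\end{corollary}

\begin{proof}
We repeat the counting argument of \citet{He}.
By Sauer's lemma, $\mathcal F$ produces at most $(es)^{d_{\mathcal F}}$ tuples of predictions on any $s$ instances.
With ties broken by a fixed rule, the instance and the prediction determine the output of \Reflect{}.
The induced value functions thus have pseudo-dimension $O(d_{\mathcal F}\log(ed_{\mathcal F}))$.
By uniform convergence, with probability at least $1-\delta$, all empirical averages are within $\alpha$ of their means.
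Then $\mathcal P(\widehat f)\ge\mathcal P(f)-2\alpha$ for every $f$, and Theorem~\ref{thm:main} bounds $\mathcal P(f)$ from below.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

The fraction of the error footprint that polynomial-time algorithms must lose is $1-\Theta(1/d)$, assuming $\mathrm{P}\ne\mathrm{NP}$.
Reducing it to a small $\eta$ costs time $(d/\eta)^{\Theta(\varepsilon)}$, assuming Gap-ETH.
In both regimes it suffices to charge the mispredicted coordinates.

We have not determined the constant inside $\Theta(1/d)$.
For $d=2$, Proposition~\ref{prop:quad} concerns guarantees against every assignment; whether $1/2$ can be beaten against optimal assignments alone is left open.

\appendix
\section{Omitted Material for the Lower Bounds}\label{app:lower}

All three reductions use the all-ones prediction and the following observation.

\begin{lemma}\label{lem:charge}
Let $\hx=\one$.
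Suppose $p$ is an affine function plus $\sum_ta_t(1-x_{j_t})x_{I_t}$, where $j_t$ comes after all of $I_t$ in the order $\sigma$.
Then the $\sigma$-decomposition has $F_j\le\sum_{t:\,j_t=j}|a_t|$.
\end{lemma}

\begin{proof}
Each component of the $\sigma$-decomposition depends linearly on $p$.
An affine function contributes only at depths zero and one, which do not enter $F_j$.
For $(1-x_j)x_I$, the component at every prefix of $I$ contains the factor $1-x_j$ and vanishes at $\one$.
The only other nonzero component is the constant $-1$ at $(I,j)$.
The triangle inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

We use two known results.
A \emph{2-to-1 game} consists of a bipartite multigraph on $A\cup B$, a rational probability distribution on its edges, and maps $\pi_e:[2K]\to[K]$ whose fibers all have size two.
A labeling $L$ satisfies $e=(a,b)$ if $\pi_e(L(a))=L(b)$.
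The value of the game is the largest probability of satisfying a random edge.

\begin{theorem}[\citealp{KMS17,DKKMSa,DKKMSb,KMS23}]\label{thm:games}
For every $\delta>0$ there is $K$ such that it is NP-hard to distinguish 2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$.
\end{theorem}

For a function on a product space, $\Inf_r$ denotes its expected variance in coordinate $r$ with the other coordinates fixed.
Let $W_1,W_2$ be standard Gaussians with correlation $1/8$.
Let $\Gamma(s,t)$ be the probability that $W_1$ lies in its lower tail of mass $s$ and $W_2$ lies in its upper tail of mass $t$.

\begin{theorem}[{\citealp[Theorem~1.14 and Proposition~1.15]{Mossel}}]\label{thm:mossel}
For all $\alpha,\zeta>0$ there is $\tau>0$ with the following property.
Let $(X_r,Y_r)$, $r\in[K]$, be i.i.d.\ pairs on a finite space, with every atom of probability at least $\alpha$ and maximal correlation at most $1/8$.
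If $h$ and $f$ take values in $[0,1]$ and $\min\{\Inf_rh,\Inf_rf\}\le\tau$ for all $r$, then
\[
  \E[h(X)f(Y)]\ge\Gamma(\E h,\E f)-\zeta .
\]
\end{theorem}

A \emph{$q$-formula} is an OR of $q$ terms, each an AND of at most $q$ unnegated variables.
Consider a list of $q$-formulas on variables $v_1,\dots,v_{n_0}$, together with a probability distribution $\nu$ on these variables.
Let $\sat(\vv)$ be the fraction of formulas satisfied by $\vv$, and let $\nu(\vv)=\sum_i\nu_iv_i$.

\begin{lemma}[A gap for monotone formulas]\label{lem:gap}
Fix a sufficiently large $q$.
Given $\nu$ and a list of $m\ge qn_0$ such formulas, it is NP-hard to distinguish
\[
  \max_{\vv}\bigl[\sat(\vv)-2\nu(\vv)\bigr]\ge1-\frac{519}q
  \qquad\text{from}\qquad
  \max_{\vv}\bigl[\sat(\vv)-2\nu(\vv)\bigr]\le\frac4q .
\]
\end{lemma}

\begin{proof}
Start from Theorem~\ref{thm:games}, with $\delta\le q^{-2}$ to be chosen as a function of $q$.

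\emph{Construction.}
There is a variable $g_b(Y)$ for every $b\in B$ and $Y\subseteq[K]$.
A \emph{query from $(a,X)$}, where $a\in A$ and $X\subseteq[2K]$, is a variable $g_b(Y)$ drawn as follows.
Choose an edge $e=(a,b)$ conditional on $a$.
Independently put each $r\in\pi_e(X)$ in $Y$ with probability $1-q^{-2}$, and each other $r$ with probability $256/q$.

To draw a formula, choose $a$ from its marginal distribution.
Assign every element of $[2K]$ independently and uniformly to one of the sets $X_1,\dots,X_q$.
Term $c$ is the AND of $q$ independent queries from $(a,X_c)$.
Let $\nu$ be the law of a single query.
Until the last step, $\sat$ refers to this distribution on formulas.

Each $X_c$ is distributed as a set $X$ containing every element independently with probability $1/q$.
Fix an edge $e$, and view $X$ as $K$ blocks of two bits, one for each fiber of $\pi_e$.
The pairs formed by block $r$ and the bit $Y_r=\one[r\in Y]$ are i.i.d.
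Their law has full support and depends only on $q$.
The mean $\kappa$ of $Y_r$ lies in $[256/q,258/q]$, and is at most $1/2$ for large $q$.
Since $Y_r$ is a single bit, the squared maximal correlation of a pair is
\[
  \frac{\Var\bigl(\E[Y_r\mid X]\bigr)}{\kappa(1-\kappa)}\le\frac{2/q}{128/q}=\frac1{64}.
\]

\emph{Completeness.}
Given a labeling $L$ of value at least $1-\delta$, set $g_b(Y)=\one[L(b)\in Y]$.
This assignment has weight $\kappa$.
Consider the term $c$ with $L(a)\in X_c$.
Each of its $q$ queries is false with probability at most $\delta+q^{-2}$.
Hence $\sat\ge1-2/q$ and $\sat-2\nu\ge1-518/q$.

\emph{Soundness.}
Suppose the game has value at most $\delta$, and fix an assignment $\vv$.
Let $\bar g_a(X)$ be the probability that a query from $(a,X)$ is true.
Put $\nu_a=\E_X\bar g_a(X)$, so that $\E_a\nu_a=\nu(\vv)$.
Call $a$ \emph{exceptional} if
\[
  \nu_a\le\tfrac12\qquad\text{and}\qquad\Pr_X\bigl[\bar g_a(X)\ge1-q^{-1/2}\bigr]\ge q^{-2}.
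\]
If $\nu_a\le1/2$ and $a$ is not exceptional, a formula drawn at $a$ is satisfied with probability at most
\[
  q\,\E_X\bigl[\bar g_a(X)^q\bigr]\le q\bigl(q^{-2}+e^{-\sqrt q}\bigr)\le2/q .
\]
Also $\Pr[\nu_a>1/2]\le2\nu(\vv)$.
Therefore
\begin{equation}\label{eq:sound}
  \sat(\vv)-2\nu(\vv)\le2/q+\Pr[a\text{ is exceptional}].
\end{equation}
We bound the last probability by constructing a labeling.

For exceptional $a$, let $h_a$ be the indicator of $\{\bar g_a\ge1-q^{-1/2}\}$, scaled down to have mean exactly $q^{-2}$.
Let $f_b=1-g_b$.
Averaged over the edges at $a$, the quantity $\E[h_a(X)f_b(Y)]$ is at most $q^{-5/2}$, and $\E g_b$ is at most $1/2$.
By Markov's inequality, with probability at least $1-\frac16-\frac23=\frac16$ an edge at $a$ satisfies
\begin{equation}\label{eq:edge}
  \E[h_a(X)f_b(Y)]\le6q^{-5/2}\qquad\text{and}\qquad\E f_b\ge\tfrac14 .
\end{equation}

\emph{Smoothing.}
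Let $T$ be the noise operator that resamples each bit from its marginal with probability $\lambda=q^{-3}$.
The functions $Th_a$ and $Tf_b$ do not depend on the edge, and have the same means as $h_a$ and $f_b$.
Fix an edge, and expand $h_a=\sum_Jh_J$ and $f_b=\sum_Jf_J$ into Efron--Stein components indexed by sets $J\subseteq[K]$ of blocks.
Components with different indices are uncorrelated.
Two components with the same index $J$ have inner product at most $8^{-|J|}$ times the product of their norms, in absolute value.
The operator $T$ preserves each component space, with
\[
  \|h_J-Th_J\|_2\le2\lambda|J|\,\|h_J\|_2,\qquad\|f_J-Tf_J\|_2\le\lambda|J|\,\|f_J\|_2 .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:smooth}
  \bigl|\E[Th_a\,Tf_b]-\E[h_af_b]\bigr|\le\sum_J3\lambda|J|\,8^{-|J|}\|h_J\|_2\|f_J\|_2\le q^{-3}.
\end{equation}

\emph{A Gaussian estimate.}
We have $\Pr[W_1<-2\sqrt{\ln q}]\le q^{-2}/2$.
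So, with probability at least $q^{-2}/2$, the variable $W_1$ lies in its lower tail of mass $q^{-2}$ and is at least $-2\sqrt{\ln q}$.
Write $W_2=W_1/8+\sqrt{63/64}\,W$, where $W$ is an independent standard Gaussian.
If in addition $W\ge2+\frac12\sqrt{\ln q}$, then $W_2\ge1$, which puts $W_2$ in its upper tail of mass $1/4$.
The event for $W$ has probability $q^{-1/8-o(1)}$.
Hence, for large $q$,
\begin{equation}\label{eq:gauss}
  \Gamma(q^{-2},1/4)\ge q^{-17/8-o(1)}\ge8q^{-5/2}.
\end{equation}

\emph{Decoding.}
Take $\tau=\tau(q)$ from Theorem~\ref{thm:mossel} with $\zeta=q^{-3}$.
On an edge satisfying \eqref{eq:edge}, the bounds \eqref{eq:smooth} and \eqref{eq:gauss} give
\[
  \E[Th_a\,Tf_b]\le6q^{-5/2}+q^{-3}<\Gamma(\E h_a,\E f_b)-\zeta .
\]
Some block $r$ therefore has influence greater than $\tau$ on both $Th_a$ and $Tf_b$.
The influence of a block is at most the sum of the influences of its bits.
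Thus some $i\in\pi_e^{-1}(r)$ has influence greater than $\tau/2$ on $Th_a$.

For each exceptional $a$ and each $b$, list the bits with influence greater than $\tau/2$ on $Th_a$ or $Tf_b$, respectively.
The total influence of either function is at most $\max_{s\ge0}s(1-\lambda)^{2s}\le1/\lambda$, so each list has at most $2/(\lambda\tau)$ entries.
Choose every label uniformly from its list, and arbitrarily if the list is empty or undefined.
Comparing the expected value of this labeling with the value of the game gives
\[
  \delta\ge\Pr[a\text{ is exceptional}]\cdot\tfrac16\,(\lambda\tau/2)^2 .
\]
Choose $\delta\le(\lambda\tau)^2/(24q)$.
Then \eqref{eq:sound} gives $\sat(\vv)-2\nu(\vv)\le3/q$.

\emph{Removing the weights.}
Since $q$ and $K$ are constants, the distribution on formulas has support of polynomial size $M$ and can be computed explicitly.
Take $m=q\max\{M,n_0\}$, and round the probabilities up or down to multiples of $1/m$ with sum one.
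This gives a list of $m$ formulas and changes every value of $\sat$ by at most $M/m\le1/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $q=\lfloor d/2\rfloor$, so that $d\le3q$.
Choose $C\ge1600$ large enough that Lemma~\ref{lem:gap} applies whenever $d>C$.
Let $J_{s,c}$ be the set of variables in term $c$ of formula $s$.
Introduce variables $x_{s,c}$ for $s\in[m]$ and $c\in[q]$, and set
\[
  p(\vv,\x)=\sum_{s=1}^m\sum_{c=1}^q(1-x_{s,c})\prod_{c'<c}x_{s,c'}\prod_{i\in J_{s,c}}v_i\;-\;2m\,\nu(\vv).
\]
This polynomial is multilinear of degree at most $2q\le d$.
Order the variables $v_i$ first and the variables $x_{s,c}$ lexicographically, and predict all ones.
By Lemma~\ref{lem:charge}, every weight $F_j$ is at most one.

For each $s$, only the first $c$ with $x_{s,c}=0$ can contribute.
Thus
\[
  \max_{\x}p(\vv,\x)=m\bigl(\sat(\vv)-2\nu(\vv)\bigr),
\]
and the maximum is attained with at most one zero for each $s$.
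It follows that $\Phi_\varepsilon\le\varepsilon\le m+n_0\le(1+1/q)m$.

Suppose an algorithm as in the theorem exists.
Run it, within its time bound, for every candidate value of $\varepsilon$, and keep the best output.
In the first case of Lemma~\ref{lem:gap}, this output has value at least
\[
  m\Bigl(1-\frac{519}q\Bigr)-m\Bigl(1-\frac C{3q}\Bigr)\Bigl(1+\frac1q\Bigr)
  \ge\Bigl(\frac C3-520\Bigr)\frac mq>\frac{4m}q .
\]
In the second case, every assignment has value at most $4m/q$.
So the algorithm distinguishes the two cases.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:quad}}

\citet{ST} show that Boolean MAX-$k$-CSP is NP-hard to approximate within a ratio $2^{-k+O(\sqrt k)}$.
Replacing each constraint by its satisfying assignments gives the same hardness for conjunctions of at most $k$ literals on distinct variables.

Take such an instance, with optimum $V$, and fix a rational $\tau$ with $1/2<\tau<1-c$.
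Let $s_t(\vv)$ be the fraction of true literals in conjunction $t$, which is an affine function of $\vv$.
Define
\[
  p(\vv,\x)=\sum_t(1-x_t)\bigl(s_t(\vv)-\tau\bigr).
\]
Order the variables $v_i$ first and predict all ones.
By Lemma~\ref{lem:charge}, each $v_i$ has weight zero and each $x_t$ has weight at most one.

Take an optimal $\vv$, and set $x_t=0$ exactly for the conjunctions it satisfies.
This assignment has value $(1-\tau)V$ and $F(S)\le V$.
The assumed algorithm therefore returns $(\vv',\x')$ of value at least $(1-\tau-c)V$.
Each summand of $p$ is at most one, so at least $(1-\tau-c)V$ conjunctions have $s_t(\vv')\ge\tau$.

Independently keep each bit of $\vv'$ with probability $\tau$, and flip it otherwise.
Each of these conjunctions is then satisfied with probability at least
$\bigl(\tau^\tau(1-\tau)^{1-\tau}\bigr)^k=2^{-h_2(\tau)k}$,
where the binary entropy $h_2(\tau)$ is less than one.
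Deterministic rounding removes the randomness.
We obtain the approximation ratio $(1-\tau-c)2^{-h_2(\tau)k}$, which contradicts the cited hardness for large $k$.\qed

\subsection{Proof of Theorem~\ref{thm:eth}}\label{app:eth}

Let $\delta,\xi,B$ be the constants of Gap-ETH.
Let $r$ be the largest integer for which $D=3B\cdot16^r$ is at most $\xi d/(16\eta)$.
If $\eta_0\le\xi/4$ is small enough in terms of $\xi$ and $B$, then $r\ge\frac18\log_2(d/\eta)\ge1$.

Given a formula with $m\ge r$ clauses, divide its clauses into $b=\lceil m/r\rceil$ groups of size at most $r$.
Form the conflict graph of \citet{FGLSS}.
A vertex is a group together with an assignment to its variables that satisfies all its clauses.
Two vertices are adjacent if their assignments disagree on some variable.
The maximum degree is at most $3Br\cdot8^r\le D$.

If the formula is satisfiable, the independence number is $b$.
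Conversely, an independent set of size $a$ yields an assignment violating at most $(b-a)r$ clauses.
In the unsatisfiable case, therefore, $b-a\ge\xi m/r\ge\xi b/2$.

Order the vertices.
Partition the earlier neighbors of each vertex $j$ into a family $\mathcal B_j$ of at most $\lceil D/(d-1)\rceil$ nonempty sets, each of size at most $d-1$.
Predict all ones, and let
\[
  p(\x)=\sum_j(1-x_j)\Bigl(1-\sum_{I\in\mathcal B_j}(1-x_I)\Bigr).
\]
Summand $j$ equals one if $j$ is flipped and none of its earlier neighbors is flipped; otherwise it is nonpositive.
The vertices with positive summands form an independent set, and flipping an independent set gives value equal to its size.
So $\OPT$ is the independence number, and $\varepsilon=b$ in the satisfiable case.

By Lemma~\ref{lem:charge}, $F_j\le1+2D/d$ for every $j$, and hence
\[
  \eta\Phi_b\le(\eta+\xi/8)\,b<\xi b/2 .
\]
Run the assumed algorithm with $\varepsilon=b$, stopping it at its time bound.
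In the satisfiable case, it finds a value greater than $(1-\xi/2)b$ with probability at least $2/3$.
In the other case, no such value exists.
The running time is at most $2^{8crb}\,\mathrm{poly}(m)\le2^{8cm}\,\mathrm{poly}(m)$, since $r$ is a constant.
For $c=\delta/9$, this contradicts Gap-ETH.\qed

\end{document}
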